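# Online Portfolio Optimization under CV@R Constraints at a Cost Polylogarithmic in the Risk Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We study long-only portfolios of $m$ geometric Brownian motions with unknown parameters and an unknown, arbitrary correlation matrix. The means and standard deviations of the one-period log-returns are bounded by a known $\sigma\le1$. We give a one-pass method that solves the CV@R-constrained problem at risk level $\alpha$, up to an error $\varepsilon$ in return and in risk, with probability $1-\beta$. Let $\Lambda=10+\log(m/\alpha\beta\varepsilon)$. When $\sigma^2\Lambda\le1$, the method reads $\Lambda^{O(1)}\sigma^2/\varepsilon^2$ observations, which is optimal up to the power of $\Lambda$. Without this condition, the count grows by at most a factor $e^{O(\sigma\sqrt\Lambda)}$, and it remains polylogarithmic in $1/\alpha$ for fixed $m$ and $\varepsilon$. The memory and the time per observation are always $m\Lambda^{O(1)}$. Distribution-free methods need a number of observations proportional to $1/\alpha$.

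The main tool is a new Markov chain for Gaussian measures tilted by sums of convex ridge functions, such as exponentials. It accesses the Gaussian only through samples. For bounded coordinate variances and a warm start, its mixing time is polynomial in $\log m$ and in the Rényi divergence of the target from the Gaussian, with no other dependence on dimension or conditioning. Our exponents are large, and we make no claim about practical speed.

## 1 Introduction

How expensive is it to optimize a portfolio against losses that almost never occur? Since the work of Rockafellar and Uryasev [RU00], the standard way to control such losses has been to bound the Conditional Value at Risk (CV@R) at a small level $\alpha$. Costa, Gadat and Huang [CGH24] solve the resulting problem by stochastic mirror descent (SMD) when the market parameters are known. Chaabouni [Cha23] estimates the parameters of independent geometric Brownian motions (GBMs) while the descent runs, and leaves correlated assets as an open direction. Three obstacles stand in the way of an efficient online method for correlated assets.

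First, only a fraction $\alpha$ of the scenarios carry information about the risk. Importance sampling can produce more of them, but the right sampling law depends on the portfolio, which changes at every iteration.

Second, the covariance matrix has about $m^2$ unknown entries. SMD is attractive because it needs $O(m)$ operations per step and a number of steps proportional to $\log m$. Estimating, storing and factoring a covariance matrix gives up this advantage.

Third, the loss region can be very badly conditioned. For a well-hedged portfolio it is extremely thin in a few unknown directions, while it may also depend weakly on a very large number of others.

We overcome all three for long-only portfolios with bounded one-period drifts and volatilities. Our method never estimates a covariance. It builds each tail scenario as a linear combination of polylogarithmically many observed returns, and it chooses the coefficients with a Markov chain. Theorem 1 shows that this chain mixes in polylogarithmic time. Theorem 2 uses it to produce a nearly unbiased tail scenario with a weight of logarithmic size. Theorem 3 feeds these scenarios to SMD. When $\sigma^2\Lambda\le1$, the conclusion is that, up to logarithmic factors, a CV@R constraint costs no more data, time or memory than computing the $m$ average returns.

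Section 2 describes the problem, and Section 3 discusses earlier work. Section 4 presents the algorithms and the theorems. Section 5 gives two examples that explain the design of the chain. The longer proofs are in Appendix A.

## 2 Preliminaries

The letters $C$ and $c$ denote positive universal constants that may change from line to line. We write $\gamma$ for the standard Gaussian measure, $\Phi$ for the standard normal distribution function, and $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_{HS}$ for the Euclidean, operator and Hilbert–Schmidt norms. The Rényi divergence of order two is
$$\mathcal D(P\,|\,P')=\log\int (dP/dP')^2\,dP'.$$
It dominates the Kullback–Leibler divergence $\mathrm{KL}(P|P')$. By the Cauchy–Schwarz inequality,
$$P(S)^2\le e^{\mathcal D(P|P')}P'(S)\quad\text{for every event }S.\tag{1}$$

Costs are counted in real arithmetic. Elementary functions and scalar random draws cost one operation, and diagonalizing a symmetric $n\times n$ matrix costs $O(n^3)$.

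### 2.1 Problem

Let $Z\in\mathbb R^m$ be the vector of relative returns over one period. A portfolio is a point of the simplex $\Delta_m=\{u\in\mathbb R_+^m:\sum_iu_i=1\}$. Its expected return is $R(u)=\mathbb E\langle Z,u\rangle$.

### 2.2 Risk constraint

For $\alpha\in(0,1/2]$, the mean loss over the worst fraction $\alpha$ of outcomes is [RU00]
$$\mathrm{CV@R}_\alpha(u)=\min_{\theta\in\mathbb R}\psi_\alpha(u,\theta),\qquad \psi_\alpha(u,\theta)=\theta+\frac1\alpha\mathbb E\big(-\langle Z,u\rangle-\theta\big)_+ .$$
The minimum is attained when $-\theta$ is an $\alpha$-quantile of $\langle Z,u\rangle$, and $\mathrm{CV@R}_\alpha$ is convex in $u$. Given a risk budget $M$, we consider
$$R^\star=\max\{R(u):u\in\Delta_m,\ \mathrm{CV@R}_\alpha(u)\le M\},$$
and we assume that this problem is feasible.

### 2.3 Portfolio structure

The prices are correlated GBMs observed once per period. The log-return vectors $X_1,X_2,\dots$ are therefore independent with law $\mathcal N(\bar\mu,\Sigma)$, and $Z=e^{X}-1$ coordinatewise. Our standing assumption is that, for a known $\sigma\in(0,1]$,
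$$|\bar\mu_i|\le\sigma,\qquad \Sigma_{ii}\le\sigma^2\qquad(1\le i\le m).\tag{2}$$
The vector $\bar\mu$ and the matrix $\Sigma$ are otherwise arbitrary and unknown. In particular, $\Sigma$ may be singular. For an accuracy $\varepsilon\in(0,\sigma]$ and a failure probability $\beta\in(0,1/2]$, we put
$$\Lambda=10+\log\frac{m}{\alpha\beta\varepsilon}.$$

### 2.4 Stochastic Mirror Descent (SMD)

The entropic mirror step [NY83] maps $u$ to $ue^{-\eta g}/\|ue^{-\eta g}\|_1$. We use its classical regret bound [NJLS09]. Consider any sequence of $k_{\max}$ affine losses with gradients bounded by $g_{\max}$ in sup norm. With the uniform starting point and $\eta=g_{\max}^{-1}\sqrt{\log(2m)/k_{\max}}$, the average loss exceeds that of every fixed point by at most
$$Cg_{\max}\sqrt{\log(2m)/k_{\max}}.$$
Projected gradient steps on an interval of length $l$ satisfy the analogous bound $Clg_{\max}/\sqrt{k_{\max}}$.

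## 3 Previous Work

Without assumptions on the distribution, CV@R minimization needs order $1/(\alpha\varepsilon^2)$ samples, and Levy, Carmon, Duchi and Sidford attain this up to logarithms [LCDS20]. The methods of [CGH24] and [Cha23] draw their scenarios from the market model without tilting it, so they too meet the tail only once in $1/\alpha$ draws.

Adaptive importance sampling was developed for CV@R by Bardou, Frikha and Pagès [BFP09], and for constrained stochastic optimization by Aolaritei, Van Parys, Lam and Jordan [AVLJ25]. A recent scheme for CV@R optimization is [AKL+26]. The guarantees in the first two works concern the asymptotic variance within a chosen family of proposals. Gulisashvili and Tankov [GT16] and Deo and Murthy [DM21] prove efficiency as the event becomes rare in a fixed model. These results do not give finite-sample bounds that are uniform over the number of assets and over an unknown correlation matrix.

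The loss region of a long-only lognormal portfolio is convex in the Gaussian factors, so general log-concave samplers apply to it. Their guarantees lose a polynomial factor in one of three quantities:

- the dimension, for Gaussian cooling [CV18];
- the smoothness constant of the potential, for the preconditioned Crank–Nicolson chain [ALPW24];
- its Lipschitz constant, for the dimension-free proximal sampler [GLL22].

In our problem the last two quantities can be polynomially large in $1/\varepsilon$ or $1/\alpha$. Theorem 1 has none of these losses.

Our chain uses several known ideas. Its first step is the augmentation behind the proximal sampler [LST21, CCSW22]. Its second step is a higher-dimensional version of the ellipses of Murray, Adams and MacKay [MAM10]. Treating a few informed directions separately is the principle of [CLM16]. Klartag and Regev [KR11] used hypercontractivity to show that random subspaces sample small sets well, and Lemma 7 is an elementary Gaussian form of that fact. The weights come from annealed importance sampling [Nea01]. The new point is that, after localization, the target restricted to a random sphere of polylogarithmic dimension is close to a product measure, in coordinates that can be computed from samples alone.

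## 4 Our Results

### 4.1 Sampling without the covariance matrix

Let $A$ be an $m\times d$ matrix whose rows $a_i$ satisfy $|a_i|\le\bar\sigma$, where $\bar\sigma\ge1$. Consider the probability measure
$$\nu(dx)\propto e^{-U(x)}\gamma(dx),\qquad U(x)=\sum_{i=1}^mh_i(\langle a_i,x\rangle),\qquad h_i\in C^3(\mathbb R),\quad |h_i'''|\le h_i''.\tag{3}$$
Positive multiples of $e^t$ and of $\log(1+e^t)$, plus any affine function, satisfy the last condition. So (3) also covers the posteriors of Poisson and logistic regression with a Gaussian prior.

The chain has one parameter $K$. For suitable universal constants, set
$$\delta=\frac{c_1}{\bar\sigma K^2},\qquad \ell=\lceil C_1K\rceil,\qquad n=\lceil C_2K^8\rceil .$$
For $w=(w',w'')\in\mathbb R^\ell\times\mathbb R^{n-\ell}$ with $|w'|^2<n$, define
$$\omega(w)=\Big(\frac{w'}{\sqrt n},\ \sqrt{1-\frac{|w'|^2}n}\,\frac{w''}{|w''|}\Big),\qquad \varrho(w)\propto\Big(1-\frac{|w'|^2}n\Big)^{\frac{n-\ell-2}2}e^{-|w''|^2/2},$$
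and put $\varrho=0$ elsewhere. If $w$ has the probability density $\varrho$, then $\omega(w)$ is uniform on the sphere $S^{n-1}$ and independent of $|w''|$.

**Algorithm 1** (one step of the chain, from the state $x$). With probability $1/2$, stay at $x$. Otherwise:

1. Draw $\xi\sim\gamma$. Set $y=\sqrt{1-\delta^2}\,x+\delta\xi$ and $z=\delta x-\sqrt{1-\delta^2}\,\xi$, so that $x=\sqrt{1-\delta^2}\,y+\delta z$.
2. Draw $\omega$ uniformly on $S^{n-1}$, and a standard Gaussian $d\times n$ matrix $G_0$. Set $G=z\omega^{\top}+G_0(I-\omega\omega^\top)$, so that $z=G\omega$.
3. Let $B=\delta^2\nabla^2U(\sqrt{1-\delta^2}\,y)$ and $Q=G^\top BG$. From now on, use coordinates in an orthonormal eigenbasis of $Q$, ordered by decreasing eigenvalue and chosen as a measurable function of $Q$. Draw $|w''|^2\sim\chi^2_{n-\ell}$, and let $w$ be the point with this value of $|w''|$ and with $\omega(w)=\omega$.
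4. Make one Metropolis update of $w$ for the density proportional to
$$\varrho(w)\exp\big(-U(\sqrt{1-\delta^2}\,y+\delta G\omega(w))\big).$$
The proposal adds $2^{-j}\mathcal N(0,1)$ to one uniformly chosen coordinate, with $j$ uniform in $\{0,\dots,\ell\}$.
5. Return $\sqrt{1-\delta^2}\,y+\delta G\omega(w)$.

Every operation on vectors of $\mathbb R^d$ is a linear combination, and $U$ and $Q$ depend only on the images of these vectors under $A$. The chain $Ax$ can therefore be run **without knowing $A$**. One step uses $n+1$ independent samples of $\mathcal N(0,AA^\top)$, $O(m)$ evaluations of the $h_i$ and $h_i''$, and $O(mn^2+n^3)$ further operations.

**Theorem 1.** *Let $\nu$ be as in (3). Let $K\ge C+\log(m\bar\sigma)$, and suppose that $\mathcal D(\nu|\gamma)\le K$. Then Algorithm 1 is reversible for $\nu$. From any initial law $\nu_0$ with $\mathcal D(\nu_0|\nu)\le K$, its law after $T=\lceil C\bar\sigma^4K^{27}\rceil$ steps is within $e^{-K}$ of $\nu$ in total variation.*

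The proof uses the divergence bound as a limit on curvature. For a typical $y$, the eigenvalues $\beta_j$ of $B$ must satisfy $\sum_j\min(\beta_j^2,1)\le CK$, although both the trace and the norm of $B$ may be huge. This makes the law of $z$ given $y$ nearly Gaussian, and the target of step 4 nearly a product. The details are in Appendix A.2.

### 4.2 Generating tail scenarios from market data

Let $\varepsilon_1=c_2\varepsilon$ for a small universal constant $c_2$, and let $s=\alpha\varepsilon_1$. Fix an estimate $\hat\mu\in[-\sigma,\sigma]^m$ of $\bar\mu$. Take $A=[\,\Sigma^{1/2},\ s\mathbf 1\,]$, which adds a tiny common factor to the market. Its rows have norm at most $\bar\sigma=2$.

Two fresh observations $X,X'$ and a scalar $\xi_0\sim\mathcal N(0,1)$ give the sample
$$(X-X')/\sqrt2+s\xi_0\mathbf 1\sim\mathcal N(0,AA^\top).$$
So Algorithm 1 runs directly on market data. For $u\in\Delta_m$ and $\lambda\ge0$, define
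$$W(x)=\sum_iu_ie^{\hat\mu_i+\langle a_i,x\rangle},\qquad L(\lambda)=\int e^{-\lambda W}d\gamma,\qquad d\nu_\lambda=\frac{e^{-\lambda W}}{L(\lambda)}\,d\gamma .$$
Each $\nu_\lambda$ has the form (3).

**Algorithm 2** (a weighted tail scenario for the portfolio $u$). Use the grid $\lambda_j=\lambda_02^{j/N_0}$, which runs from $\lambda_0=e^{-C\Lambda}$ to $\lambda_{\max}=e^{C\Lambda}$, with $N_0=\lceil C\Lambda^3\rceil$. A *run* starts from $x_0\sim\gamma$. It obtains $x_{j+1}$ from $x_j$ by $T$ steps of Algorithm 1 with target $\nu_{\lambda_{j+1}}$ and $K=C\Lambda$, and it records
$$\hat L_j=\exp\Big(-\sum_{i<j}(\lambda_{i+1}-\lambda_i)W(x_i)\Big).$$

1. Make a pilot run. Stop it at the first $j\ge N_0$ with $\log\hat L_j-2\log\hat L_{j-N_0}>C_3\Lambda$, or at the end of the grid. Let $\hat t$ be the maximum of $\lambda_j^{-1}\log(16\Lambda\alpha/\hat L_j)$ over the visited indices, and let $J$ attain it.
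2. Make an independent run up to the index $J$. Return $\hat t$, the scenario $x=x_J$ of this run, and its weight
$$Y=\min\{\alpha^{-1}\hat L_Je^{\lambda_JW(x)},\,64\Lambda\}.$$

**Theorem 2.** *Assume (2) and fix $a\ge1$. The constants in Algorithm 2 can be chosen, depending only on $a$, so that the following holds for every $u\in\Delta_m$. With probability at least $1-e^{-a\Lambda}$ over the pilot run, we have $\gamma(W\le\hat t)\ge\alpha$ and, for all $t\le\hat t$ and all bounded measurable $\phi$,*
$$\Big|\,\mathbb E\big[Y\mathbf 1_{W(x)\le t}\,\phi(x)\,\big|\,\mathrm{pilot}\big]-\frac1\alpha\int_{W\le t}\phi\,d\gamma\,\Big|\le e^{-a\Lambda}\|\phi\|_\infty .$$
*The algorithm reads $\Lambda^{O(1)}$ observations and uses $m\Lambda^{O(1)}$ time and memory.*

An untilted scenario would carry the weight $1/\alpha$, whereas $Y\le64\Lambda$. The proof is in Appendix A.3.

### 4.3 Online Portfolio Optimization

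#### 4.3.1 Algorithm

Set
$$b=\min\{e^{C_5\sigma\sqrt\Lambda}-1,\ C_5m/\varepsilon_1\},\qquad b_0=\min\{b,15\},\qquad k_{\max}=\lceil C\Lambda^3b^2/\varepsilon_1^2\rceil .$$
A bar over a return vector means that its coordinates are clipped to $[-b,b]$. We write $Z(x)=e^{\hat\mu+Ax}-1$ and $\tilde u=(1-\varepsilon_1)u+\varepsilon_1\mathbf 1/m$.

**Algorithm 3** (the online method). Replace $M$ by $\min(M,2b)$. Let $\hat\mu$ be the average of the first $\lceil C\sigma^2\Lambda/\varepsilon_1^2\rceil$ observations, clipped to $[-\sigma,\sigma]^m$.

To *test a target return* $\rho$, start from $u_1=\mathbf 1/m$, $\theta_1=0$, $p_1=1/2$, and repeat the following for $k=1,\dots,k_{\max}$.

1. Read a fresh return vector $Z_k$. Call Algorithm 2 on $\tilde u_k$ to obtain $(\hat t,x,Y)$, and put $t_k=\min(1-\theta_k,\hat t)$.
2. Form the affine functions
$$F_k^1(u)=\rho-\langle\bar Z_k,\tilde u\rangle,\qquad F_k^2(u,\theta)=\theta-Y\mathbf 1_{W(x)\le t_k}\big(\langle\bar Z(x),\tilde u\rangle+\theta\big)-M,$$
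and let $F_k(u,\theta,p)=pF^1_k(u)+(1-p)F_k^2(u,\theta)$.
3. With the step sizes of Section 2.4, make on $F_k$ an entropic descent step in $u$, a projected descent step in $\theta\in[-b_0,b_0]$, and a projected ascent step in $p\in[0,1]$.

The test *accepts* if the average of $F_k(u_k,\theta_k,p_k)$ is at most $C_6\varepsilon_1$. Its portfolio is the average of the $\tilde u_k$.

Test $\rho=-2b$, then bisect on $[-2b,2b]$ down to the width $\varepsilon_1$. Return the portfolio $\hat u$ of the largest accepted target.

#### 4.3.2 Rate of Convergence

**Theorem 3.** *Assume (2) and that the constraint is feasible. With probability at least $1-\beta$, Algorithm 3 returns $\hat u\in\Delta_m$ with*
$$R(\hat u)\ge R^\star-\varepsilon,\qquad \mathrm{CV@R}_\alpha(\hat u)\le M+\varepsilon .$$
*It makes one pass over at most*
$$N=\frac{\Lambda^{C}}{\varepsilon^2}\,\min\Big\{\sigma^2e^{C\sigma\sqrt\Lambda},\ \frac{m^2}{\varepsilon^2}\Big\}$$
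*observations, with $m\Lambda^C$ memory and $m\Lambda^C$ operations per observation. In particular, $N\le\Lambda^{O(1)}\sigma^2/\varepsilon^2$ when $\sigma^2\Lambda\le1$.*

For a one-period volatility of $5\%$, the last condition reads $\Lambda\le400$. The proof, in Appendix A.4, uses the cap $\hat t$ to keep the gradients small even when $\theta_k$ is far from the value at risk.

If cash is available, the constraint can be met exactly and at all times.

**Corollary 4.** *Assume (2), that $M>0$, and that asset 1 is known to have zero return. There is a strategy $(v_t)$, with $v_t$ computed from the observations before period $t$, for which the following holds with probability $1-\beta$. Every $v_t$ satisfies $\mathrm{CV@R}_\alpha(v_t)\le M$. Moreover, for every $N$, with $\Lambda_N=10+\log(mN/\alpha\beta\sigma)$,*
$$\sum_{t\le N}\big(R^\star-R(v_t)\big)\le\sigma\Big(1+\frac\sigma M\Big)\sqrt N\,\Lambda_N^Ce^{C\sigma\sqrt{\Lambda_N}} .$$
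*In period $N$, the strategy uses $m\Lambda_N^C$ time and memory.*

*Proof.* In epoch $j\ge1$, run Algorithm 3 with accuracy $\epsilon_j=\sigma2^{-j}$ and failure probability $\beta2^{-j}$. Make the epoch last at least $4^j$ periods. Hold cash in the first epoch. In epoch $j+1$, put the fraction $M/(M+\epsilon_j)$ of the capital in the output of epoch $j$, and the rest in cash.

This portfolio is feasible by the positive homogeneity of CV@R. Since $0\le R^\star\le4\sigma$, its return is at least $R^\star-\epsilon_j(1+4\sigma/M)$. An epoch that starts by period $N$ has $4^{j-1}\le N$, and its length is at most $4^j\Lambda_N^Ce^{C\sigma\sqrt{\Lambda_N}}$. Summing over these epochs gives the bound. □

A classical two-point argument shows that the factor $\sigma^2/\varepsilon^2$ is needed even when the constraint is inactive.

**Proposition 5.** *Let $m=2$, $M=1$, $\varepsilon\le\sigma/10$ and $\beta\le1/4$. Any method with the guarantee of Theorem 3 under (2) needs at least $c\sigma^2/\varepsilon^2$ observations.*

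*Proof.* Take cash and a stock with log-return $\mathcal N(-\sigma^2/2\pm3\varepsilon,\sigma^2)$. All portfolios are feasible. An $\varepsilon$-optimal portfolio holds more than half in the stock in the first market, and less than half in the second. The method therefore distinguishes the two markets with probability $3/4$. The Kullback–Leibler divergence between them over $N$ observations is $18N\varepsilon^2/\sigma^2$, and Pinsker's inequality gives the claim. □

## 5 Examples

We report no numerical experiments. The two examples below illustrate the design of Algorithm 1 and are not used in the proofs.

**A hedged pair.** Two opposite assets with equal weights give $W(x)=\cosh(\sigma x)$. The loss region is an interval of length about $\alpha$. For large $\lambda\sigma^2$, the measure $\nu_\lambda$ has width about $(\lambda\sigma^2)^{-1/2}$, while its divergence from $\gamma$ is only logarithmic in $\lambda\sigma^2$. A chain with a single step size must move at this tiny scale in every direction, including the factors of the assets that are not held. Steps 3 and 4 find the thin direction and treat it at its own scale.

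**Many hedged pairs.** Let $W(x)=d^{-1}\sum_{j\le d}\cosh(\sigma x_j)$ and $\lambda=\sqrt d$. The divergence of $\nu_\lambda$ from $\gamma$ is bounded, but the Hessian of $\lambda W$ has trace about $\sigma^2\sqrt d$. Rescaling a scenario by a fixed factor close to $1$ then changes its potential by an amount that grows with $d$. This is why the coefficients $\omega$ are kept exactly on the unit sphere.

A general portfolio can combine both effects at many scales.

## 6 Conclusion & Future Work

In a GBM market with unknown parameters and arbitrary correlations, subject to (2), the long-only CV@R problem can be solved in one pass, with nearly linear memory, at a cost polylogarithmic in the risk level. When $\sigma^2\Lambda\le1$, the number of observations is optimal up to logarithmic factors.

Three questions remain. The first is to reduce the exponents, which are far too large for practice. The second is to remove the factor $e^{C\sigma\sqrt\Lambda}$ from Theorem 3. It comes only from the size of the gradients in $u$, and it is absent from Theorems 1 and 2. The third is to weaken the model, since the proofs use both the exact Gaussian law of the log-returns and the convexity provided by nonnegative weights.

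## A Omitted proofs

### A.1 Known results

**(F1)** Suppose that $P\propto e^{-F}$, where $F(x)-\frac12x^\top Hx$ is convex (possibly infinite) and $H\succ0$. Then $\mathrm{Var}_P\,\phi\le\mathbb E_P\langle H^{-1}\nabla\phi,\nabla\phi\rangle$, and so $\mathrm{Cov}(P)\preceq H^{-1}$ [BL76]. If $H=I$ and $P(S)=\Phi(t)$, then the $r$-neighborhood of $S$ has measure at least $\Phi(t+r)$ [BL96].

**(F2)** If $x,x'$ are jointly Gaussian standard vectors with cross-covariance $rI$, and $\phi\ge0$, then $\mathbb E\phi(x)\phi(x')\le\|\phi\|_{L^{1+|r|}(\gamma)}^2$. A polynomial $P$ of degree at most two in Gaussian variables satisfies $\mathbb P(|P|>Ct\|P\|_2)\le e^{-t}$ for $t\ge1$. Both statements follow from hypercontractivity [Nel73].

**(F3)** For a $C^1$ vector-valued map $\phi$ and $p\ge2$, we have $\big\||\phi-\mathbb E\phi|\big\|_{L^p(\gamma)}\le C\sqrt p\,\big\|\|\nabla\phi\|_{HS}\big\|_{L^p(\gamma)}$ [Pis86].

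**(F4)** If $W$ is convex, then $t\mapsto\Phi^{-1}(\gamma(W\le t))$ is concave [Ehr83]. Hence $t\mapsto\gamma(W\le t)$ is log-concave. If a real random variable $\xi$ has a log-concave density $e^{-F}$, then $\mathrm{Var}\,F(\xi)\le1$ [FMW16].

**(F5)** The random-walk Metropolis chain for $\mathcal N(0,1)$, with Gaussian increments of standard deviation in $[1/2,2]$, has spectral gap at least $c$ [ALPW24, Theorem 1].

**(F6)** Consider a lazy chain that is reversible for an atomless law $\nu$, and let $s_0\in(0,1/2)$. Suppose that, in stationarity, $\mathbb P(x_0\in S,x_1\notin S)\ge\varphi\,\nu(S)$ whenever $s_0<\nu(S)\le1/2$. Let $h=\sup\{|\nu_0(S)-\nu(S)|:\nu(S)\le s_0\}$. After $T$ steps from $\nu_0$, the total variation distance to $\nu$ is at most $h+(h/s_0)(1-\varphi^2/2)^T$ [LS93].

### A.2 Mixing time of the chain

Throughout this subsection, $K$ exceeds a large universal constant, and
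$$\zeta=e^{-8K},\qquad\eta=e^{-40K}.$$
Let $f=d\nu/d\gamma$ and start the chain from $x\sim\nu$. Step 1 is an orthogonal transformation, so $(y,z)$ has density $f(\sqrt{1-\delta^2}y+\delta z)$ with respect to $\gamma\otimes\gamma$. Write this density as $\bar f(y)f_y(z)$, where $\pi_y=f_y\gamma$ is the law of $z$ given $y$.

If $z$ were standard Gaussian, step 2 would produce a standard Gaussian matrix $G$ independent of $\omega$. Hence, given $y$, the pair $(G,w)$ has density
$$F_G(w)=f_y(G\omega(w))\,\varrho(w)\tag{4}$$
with respect to $\gamma(dG)\,dw$. Step 4 is reversible for $F_G$. The input and the output of the chain are therefore exchangeable, which proves reversibility.

Call $y$ *good* if $\mathcal D(\pi_y|\gamma)\le17K$. Under the law $\bar f\gamma$ of $y$, we have $\mathbb P(\bar f(y)<\zeta)\le\zeta$ and
$$\mathbb E\Big[\bar f(y)\int f_y^2\,d\gamma\Big]=\int f^2d\gamma\le e^K .$$
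By Markov's inequality, $y$ is good with probability at least $1-2\zeta$. In Lemmas 6 to 9 we fix a good $y$ and write $\pi=\pi_y$. Let $B$ be the matrix of step 3, let $\beta_j$ be its eigenvalues, and put $H=I+B$.

**Lemma 6.** *We have $\sum_j\min(\beta_j^2,1)\le CK$ and $\|B\|\le e^{CK}$. There are also a vector $z_*$ with $|z_*|^2\le CK$ and a set $\mathcal G$ such that, for $\pi_*=\mathcal N(z_*,H^{-1})$,*
$$\pi(\mathcal G^c)\le C\eta,\qquad\pi_*(\mathcal G^c)\le C\eta,\qquad c\le d\pi/d\pi_*\le C\ \text{ on }\mathcal G .$$

*Proof.* After translating the arguments of the $h_i$, we have $\pi\propto e^{-V}\gamma$ with $V(z)=\sum_ih_i(\delta\langle a_i,z\rangle)$ and $B=\nabla^2V(0)$.

*Truncation.* Let $r=11\sqrt K$ and $\tau=2r\delta\bar\sigma=22c_1K^{-3/2}$. Define the convex set
$$\Omega=\{z:\max_i\delta|\langle a_i,z\rangle|\le\tau\}.$$
We have $\gamma((\Omega/2)^c)\le2me^{-r^2/2}$. We enlarge the constant $11$ to $15$ in the definition of $r$, so that $\tau=30c_1K^{-3/2}$ and this bound is at most $e^{-100K}$. Then (1) gives $\pi(\Omega/2)\ge1-\eta$.

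Extend each $h_i$ from $[-\tau,\tau]$ to a $C^2$ function whose second derivative is constant on each side of this interval. Let $\tilde V$ and $\tilde\pi\propto e^{-\tilde V}\gamma$ be the resulting potential and law. Since $|h_i'''|\le h_i''$,
$$e^{-\tau}B\preceq\nabla^2\tilde V\preceq e^\tau B\quad\text{everywhere.}\tag{5}$$

The laws $\pi$ and $\tilde\pi$ agree after conditioning on $\Omega$, and $\Omega$ contains the $r$-neighborhood of $\Omega/2$. Write $\tilde\pi(\Omega/2)=\Phi(t)$. By (F1),
$$\Phi(t)\ge(1-\eta)\tilde\pi(\Omega)\ge(1-\eta)\Phi(t+r).$$
For $t\le0$, log-concavity of $\Phi$ would give $\Phi(t+r)/\Phi(t)\ge2\Phi(r)>3/2$. So $t>0$, and $\tilde\pi(\Omega^c)\le e^{-r^2/2}\le\eta$.

*The spectrum.* The law $\pi(\cdot|\Omega)$ has Kullback–Leibler divergence at most $17K+1$ from $\gamma$. By (5) and (F1), its covariance is at most $(I+B/2)^{-1}$. Gaussians maximize entropy for a given covariance, so the eigenvalues $s_j$ of this covariance satisfy
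$$\sum_j(s_j-1-\log s_j)\le34K+2.$$
The summand is decreasing on $(0,1]$. Hence
$$\sum_j\Big[\log(1+\beta_j/2)-\frac{\beta_j}{2+\beta_j}\Big]\le34K+2,$$
which gives both bounds on $B$.

*The Gaussian approximation.* Let $F(z)=|z|^2/2+\tilde V(z)$ and $\xi\sim\gamma$. Choose $z_*$ to minimize the strongly convex function $z\mapsto\mathbb EF(z+H^{-1/2}\xi)$. Put
$$\mathcal R(\xi)=F(z_*+H^{-1/2}\xi)-|\xi|^2/2-\text{const},$$
with the constant chosen so that $\mathbb E\mathcal R=0$. The choice of $z_*$ gives $\mathbb E\nabla\mathcal R=0$.

By (5), $\nabla^2\mathcal R$ lies between $-2\tau BH^{-1}$ and $2\tau BH^{-1}$. If $-P\preceq X\preceq P$, then $\mathrm{tr}\,(P-X)(P+X)\ge0$, that is, $\|X\|_{HS}\le\|P\|_{HS}$. Therefore
$$\|\nabla^2\mathcal R\|_{HS}\le C\tau\sqrt K\le Cc_1/K .$$
Applying (F3) to $\mathcal R$ and then to $\nabla\mathcal R$ gives $\|\mathcal R\|_p\le Cpc_1/K$ for $p\ge2$. For $c_1$ small, it follows that $\mathbb Ee^{100K|\mathcal R|}\le2$.

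Now view $\mathcal R$ as a function of $z$. We have $d\tilde\pi/d\pi_*=e^{-\mathcal R}/\mathbb Ee^{-\mathcal R}$, with $1\le\mathbb Ee^{-\mathcal R}\le2$. The set $\{|\mathcal R|>1\}$ thus has measure at most $\eta$ under both $\pi_*$ and $\tilde\pi$. Together with the truncation step, this shows that $\mathcal G=\Omega\cap\{|\mathcal R|\le1\}$ has the required properties.

Finally, if $z_*\neq0$, the half-space $\{z:\langle z,z_*\rangle\ge|z_*|^2\}$ has $\pi_*$-measure $1/2$, hence $\pi$-measure at least $c$. Its $\gamma$-measure is at most $e^{-|z_*|^2/2}$. So (1) gives $|z_*|^2\le CK$. □

In the next two lemmas, $G$ is a standard Gaussian $d\times n$ matrix.

**Lemma 7.** *Let $\phi$ be a probability density with respect to $\gamma$ such that $\int\phi^2d\gamma\le e^{33K}$. The average of $\phi(G\omega)$ over $\omega\in S^{n-1}$ has mean $1$ and variance at most $CK/\sqrt n$.*

*Proof.* For fixed $\omega,\omega'$, the vectors $G\omega$ and $G\omega'$ are standard Gaussian, with cross-covariance $rI$ for $r=\langle\omega,\omega'\rangle$. Hölder's inequality gives $\int\phi^{1+|r|}d\gamma\le(\int\phi^2d\gamma)^{|r|}$. By (F2), the second moment of the average is at most $\mathbb Ee^{66K|r|}$. For independent uniform $\omega,\omega'$, the variable $\sqrt n\,r$ is sub-Gaussian with a universal constant. So this expectation is at most $1+CK/\sqrt n$. □

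**Lemma 8.** *Let $g=d\pi_*/d\gamma$. With probability at least $0.9$ over $G$, there are a product Gaussian density $\mathsf p$ on $\mathbb R^n$ with variances in $[e^{-CK},4/3]$, a set $\Gamma\subset\mathbb R^n$ and a number $\varkappa>0$ such that*
$$\mathsf p(\Gamma^c)+\varrho(\Gamma^c)\le e^{-100K},\qquad c\varkappa\,\mathsf p(w)\le g(G\omega(w))\varrho(w)\le C\varkappa\,\mathsf p(w)\quad(w\in\Gamma).$$

*Proof.* Split $B=B_1+B_2$ spectrally, where $B_1$ keeps the eigenvalues above a small universal constant $c_0$. By Lemma 6, $\|B_2\|_{HS}^2\le CK$, and $\mathrm{rank}\,B_1\le\ell$ if $C_1$ is large. Put
$$E=\frac1n\big(G^\top B_2G-(\mathrm{tr}B_2)I\big).$$
With probability at least $0.9$, the following all hold.

- $\|E\|_{HS}^2\le CK$. Indeed, $\mathbb E\|E\|_{HS}^2=(1+1/n)\|B_2\|_{HS}^2$.
- $\|E\|\le1/8$. Indeed, Bernstein's inequality and a $1/4$-net of the sphere give $\|E\|\le C(\|B_2\|_{HS}/\sqrt n+c_0)$ with probability $1-e^{-n}$.
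- $|G^\top(I+B_2)z_*|^2\le CnK$, by Markov's inequality.
- The projection of $G$ onto the range of $B_1$ has all its singular values in $[\sqrt n/2,2\sqrt n]$. Indeed, it is a standard Gaussian matrix with at most $\ell$ rows, and $\ell/n$ is small [Ver18, Theorem 4.6.1].

*The quadratic term.* The matrix $G^\top B_1G/n$ is positive semidefinite, with rank at most $\ell$. By interlacing, the $i$-th largest eigenvalue of $G^\top B_1G/n+E$ is at least the $i$-th largest eigenvalue of $E$. For $i>\ell$, it is at most the $(i-\ell)$-th. The eigenvalues with $i>\ell$ therefore lie in $[-1/8,1/8]$, and their squares sum to at most $\|E\|_{HS}^2$.

Let $\bar d$ be the average of these last $n-\ell$ eigenvalues, and put $D=G^\top B_1G/n+E-\bar dI$. This matrix differs from $Q/n$ by a multiple of the identity, so it is diagonal in the basis of step 3. Its diagonal entries satisfy
$$-\tfrac14\le d_i\le e^{CK}\ \ (\text{all }i),\qquad |d_i|\le\tfrac14\ \ (i>\ell),\qquad\sum_{i>\ell}d_i=0,\qquad\sum_{i>\ell}d_i^2\le CK.\tag{6}$$

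*The linear term.* Up to a constant, $\log g(z)=-\frac12z^\top Bz+\langle Hz_*,z\rangle$. For $v=\sqrt n\,\omega$, whose norm is fixed, this gives
$$\log g(G\omega)=\text{const}-\tfrac12v^\top Dv+\langle e,v\rangle,\qquad e=G^\top Hz_*/\sqrt n .$$
By the bound on the singular values, there is $t\in\mathbb R^n$ with $B_1Gt=\sqrt nB_1z_*$ and $|t|\le2|z_*|$. Hence
$$e=Dt+e_0,\qquad e_0=G^\top(I+B_2)z_*/\sqrt n-(E-\bar dI)t,\qquad|t|+|e_0|\le C\sqrt K .$$
Define
$$\mathsf p(w)\propto\exp\big(-\tfrac12w^\top(I+D)w+\langle e,w\rangle\big).$$
This is a product Gaussian with variances $(1+d_i)^{-1}$. Its mean $(I+D)^{-1}(Dt+e_0)$ has norm at most $C\sqrt K$. The last $n-\ell$ coordinates of $e$ also have norm at most $C\sqrt K$.

*The comparison.* Let $\Gamma$ be the set where each of the four quantities
$$|w'|^2,\qquad\sum_{i>\ell}d_iw_i^2,\qquad\sum_{i>\ell}e_iw_i,\qquad\frac{|w''|^2-n}{\sqrt n}$$
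is at most $CK^2$ in absolute value. Under $\mathsf p$, each is a polynomial of degree at most two with $L^2$ norm $O(K)$. For the means of the second and the fourth, we use (6) in the form
$$\sum_{i>\ell}\frac{d_i}{1+d_i}=-\sum_{i>\ell}\frac{d_i^2}{1+d_i}=O(K).$$
Under $\varrho$, the vector $w''$ is standard Gaussian, so the last three quantities again have $L^2$ norm $O(K)$. Each of the $\ell$ coordinates of $w'$ is sub-Gaussian under $\varrho$. So (F2) and a union bound give $\mathsf p(\Gamma^c)+\varrho(\Gamma^c)\le e^{-100K}$.

On $\Gamma$, we have $\sqrt n\,\omega(w)=(w',rw'')$ with
$$r^2=\frac{n-|w'|^2}{|w''|^2}=1+O(K^2/\sqrt n).$$
Replacing $r$ by $1$ changes $-\frac12v^\top Dv+\langle e,v\rangle$ by $O(K^4/\sqrt n)$. Also, $\log\varrho(w)=\text{const}-|w|^2/2+O(K^4/n)$ on $\Gamma$. Both errors are bounded, by the choice of $n$. □

**Lemma 9.** *Let $S\subset\mathbb R^d$ satisfy $\zeta\le\pi(S)\le1-\zeta$. If $z\sim\pi$, then steps 2 to 4 move $z$ from $S$ to $S^c$ with probability at least $c\,\pi(S)\pi(S^c)/(nK)$.*

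*Proof.* Let $\mathsf q$ be the symmetric proposal kernel of step 4. For a nonnegative function $F$ on $\mathbb R^n$ and a set $S'$, write $F(S')=\int_{S'}F$ and
$$\mathcal F(F,S')=\int_{S'}\int_{S'^c}\min\{F(w),F(\tilde w)\}\,\mathsf q(w,d\tilde w)\,dw .$$
By (4), the probability in question is $\mathbb E\,\mathcal F(F_G,S_G)$, where $S_G=\{w:G\omega(w)\in S\}$ and $G$ is standard Gaussian.

First consider the density $\mathsf p$ of Lemma 8. If $C_1$ is large, each of its standard deviations is within a factor $2$ of one of the proposal scales. By (F5) and the tensorization of variance,
$$\mathcal F(\mathsf p,S')\ge\frac c{nK}\,\mathsf p(S')\,\mathsf p(S'^c).\tag{7}$$

Set $\Gamma=\mathbb R^n$ when the event of Lemma 8 fails, and let $\Gamma_*=\{w\in\Gamma:G\omega(w)\in\mathcal G\}$. With probability at least $1/2$, the event of Lemma 8 holds together with the following three statements.

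1. The ratios $F_G(S_G)/\pi(S)$ and $F_G(S_G^c)/\pi(S^c)$ lie in $[1/2,2]$. This follows from Chebyshev's inequality and Lemma 7, applied to $f_y\mathbf 1_S/\pi(S)$ and to $f_y\mathbf 1_{S^c}/\pi(S^c)$.
2. $F_G(\Gamma_*^c)\le C\eta$. This follows from Markov's inequality. The expected $F_G$-mass of $\{G\omega(w)\notin\mathcal G\}$ is $\pi(\mathcal G^c)$, and the Cauchy–Schwarz inequality gives $\mathbb EF_G(\Gamma^c)\le(e^{17K}e^{-100K})^{1/2}\le\eta$.
3. $\int_{G\omega(w)\notin\mathcal G}g(G\omega(w))\varrho(w)\,dw\le C\eta$. This also follows from Markov's inequality, since the integral has mean $\pi_*(\mathcal G^c)$.

Fix such a $G$. By Lemmas 6 and 8, $F_G$ is within constant factors of $\varkappa\mathsf p$ on $\Gamma_*$. Statements 1 and 2 give $1/4\le F_G(\Gamma_*)\le2$, so $\varkappa\ge c$. Statement 3 then gives $\mathsf p(\Gamma_*^c)\le C\eta$, and hence $\varkappa\le C$.

Since $\eta$ is much smaller than $\zeta$, statements 1 and 2 now imply $\mathsf p(S_G)\ge c\pi(S)$ and $\mathsf p(S_G^c)\ge c\pi(S^c)$. Restricting the double integral to $\Gamma_*\times\Gamma_*$ and using (7), we obtain
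$$\mathcal F(F_G,S_G)\ge c\big[\mathcal F(\mathsf p,S_G)-2\mathsf p(\Gamma_*^c)\big]\ge\frac{c}{nK}\pi(S)\pi(S^c).\qquad\square$$

*Proof of Theorem 1.* Fix $S\subset\mathbb R^d$ and let $\phi(y)=\mathbb P(x\in S\,|\,y)$. We first recall the argument for the spectral gap of the ideal proximal sampler [CCSW22].

Given $y$, the state $x$ has density proportional to $f(x)\exp(-|x-\sqrt{1-\delta^2}y|^2/2\delta^2)$. By (F1), its covariance is at most $\delta^2I$. Differentiating in $y$ gives
$$\nabla\phi=\frac{\sqrt{1-\delta^2}}{\delta^2}\,\mathrm{Cov}(\mathbf 1_S(x),x\,|\,y),\qquad\text{so}\qquad|\nabla\phi|^2\le\frac{1-\delta^2}{\delta^2}\,\phi(1-\phi).$$
The law of $y$ is a $1$-Lipschitz image of $\nu\otimes\gamma$. It therefore satisfies the Poincaré inequality with constant $1$, by (F1). Hence
$$\nu(S)\nu(S^c)=\mathbb E\phi(1-\phi)+\mathrm{Var}\,\phi\le\delta^{-2}\,\mathbb E\phi(1-\phi).$$

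The values of $y$ that are not good, or for which $\phi(y)\notin[\zeta,1-\zeta]$, contribute at most $3\zeta$ to $\mathbb E\phi(1-\phi)$. For $e^{-4K}<\nu(S)\le1/2$, Lemma 9 thus gives
$$\mathbb P(x_0\in S,x_1\notin S)\ge\frac c{nK}\Big(\frac{\delta^2\nu(S)}2-3\zeta\Big)\ge\frac{c\,\nu(S)}{\bar\sigma^2K^{13}} ,$$
where we used $\bar\sigma\le e^K$. Apply (F6) with $s_0=e^{-4K}$. By (1), $h\le e^{-3K/2}$. So $T=\lceil C\bar\sigma^4K^{27}\rceil$ steps bring the distance below $e^{-K}$. □

### A.3 Tail scenarios

Write $\kappa=\log L$ and
$$\mathrm{KL}(\lambda)=\mathrm{KL}(\nu_\lambda|\gamma)=\lambda\kappa'(\lambda)-\kappa(\lambda),\qquad\mathcal D(\lambda)=\mathcal D(\nu_\lambda|\gamma)=\kappa(2\lambda)-2\kappa(\lambda).$$
Convexity of $\kappa$ shows that both functions are nondecreasing and that
$$\mathrm{KL}(\lambda)\le\mathcal D(\lambda)\le\mathrm{KL}(2\lambda).\tag{8}$$
Let $q$ be the $\alpha$-quantile of $W$ under $\gamma$.

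**Lemma 10.**

*(i) We have $\lambda^2\kappa''(\lambda)\le4(1+\mathrm{KL}(\lambda))$ and $1+\mathrm{KL}(2\lambda)\le16(1+\mathrm{KL}(\lambda))$.*

*(ii) There is $\lambda_*\in[c,e^{C\Lambda}]$ such that $\mathcal D(\lambda_*)\le C\Lambda$ and*
$$L(\lambda)e^{\lambda q}\le8\Lambda\alpha\qquad\text{whenever }1-2/\Lambda\le\lambda/\lambda_*\le1-1/\Lambda .$$

*Proof.* (i) By (F4), $W$ has the law of $\Psi(\xi)$, where $\xi\sim\mathcal N(0,1)$ and $\Psi$ is convex. Consider the log-concave density proportional to $e^{-\lambda\Psi(\xi)-\xi^2/2}$. Its divergence from $\mathcal N(0,1)$ is $\mathrm{KL}(\lambda)$, so its mean satisfies $(\mathbb E\xi)^2\le2\mathrm{KL}(\lambda)$. Under this density, (F4) and (F1) give
$$\mathrm{Var}(\lambda\Psi+\xi^2/2)\le1,\qquad\mathrm{Var}(\xi^2/2)\le\mathbb E\xi^2\le1+2\mathrm{KL}(\lambda).$$
So $\lambda^2\kappa''=\mathrm{Var}(\lambda\Psi)\le4(1+\mathrm{KL})$. Since $\lambda\,\mathrm{KL}'=\lambda^2\kappa''$, integrating gives the second claim.

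(ii) The distribution function $F$ of $W$ is log-concave by (F4). Because of the common factor, it is smooth and strictly increasing on $(0,\infty)$. Put $\lambda_*=F'(q)/\alpha$. Log-concavity gives $F(t)\le\alpha e^{\lambda_*(t-q)}$ for all $t$. Hence $e^{-\lambda_*(W-q)}\le\alpha/F(W)$. Since $F(W)$ is uniform, for $0<r<1$ we get
$$\alpha\le L(r\lambda_*)e^{r\lambda_*q}\le\frac{\alpha^r}{1-r},$$
where the lower bound comes from the event $\{W\le q\}$. The upper bound gives the displayed claim, because $\alpha^{-2/\Lambda}\le e^2$. Taking $r=1/2$ and $r=1/4$ gives $\mathcal D(\lambda_*/4)\le\log(2/\alpha^2)$. Then (i) and (8) give $\mathcal D(\lambda_*)\le C\Lambda$.

It remains to bound $\lambda_*$. By (2), $\mathbb EW\le e^2$, and by Jensen's inequality $\mathbb E(1/W)\le e^2$. So Markov's inequality gives
$$e^{-2}\alpha\le q\le2e^2.\tag{9}$$
The density of $\log W$ is at most $1/s$, so $\lambda_*\le1/(sq\alpha)\le e^{C\Lambda}$. Finally, $3/4\le F(4e^2)\le\alpha e^{4e^2\lambda_*}$ gives $\lambda_*\ge c$. □

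*Proof of Theorem 2.* Let $\iota=e^{-a'\Lambda}$, with $a'$ large, and take $\lambda_0=\iota$. Take $\lambda_{\max}$ above the bound on $\lambda_*$ in Lemma 10. We will bound all errors by $(a'\Lambda)^{C}\iota$, which is below $e^{-a\Lambda}$ when $a'$ is large enough. We call such errors *negligible*.

Choose $C_3$ so that $\mathcal D(\lambda_*)+3\le C_3\Lambda$, and put $C_4=256(C_3+1)$. Let $\bar\jmath$ be the last grid index with $\mathrm{KL}(\lambda_{\bar\jmath})\le C_4\Lambda$. By Lemma 10(i) and (8), $\mathcal D(\lambda_j)\le C\Lambda$ for all $j\le\bar\jmath$.

*Comparison with independent samples.* Let $\lfloor W\rfloor$ denote $\min(W,1/\iota)$ rounded down to a multiple of $\iota/\lambda_{\max}$. It takes at most $N_1=2\lambda_{\max}/\iota^2$ values. For $j<\bar\jmath$, convexity of $\kappa$ gives
$$\mathcal D(\nu_{\lambda_j}|\nu_{\lambda_{j+1}})=\kappa(2\lambda_j-\lambda_{j+1})+\kappa(\lambda_{j+1})-2\kappa(\lambda_j)\le\mathcal D(\lambda_j).$$
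Conditioning $\nu_{\lambda_j}$ on a value of $\lfloor W\rfloor$ that has probability at least $\iota/N_1$ adds at most $2\log(N_1/\iota)$ to this divergence. The other values have total probability at most $\iota$.

Take $K=Ca'\Lambda$. By Theorem 1, if $x_j\sim\nu_{\lambda_j}$, then the law of $(\lfloor W(x_j)\rfloor,x_{j+1})$ is within $2\iota$ of the product of its first marginal and $\nu_{\lambda_{j+1}}$. Also, $\gamma$ is within $C\iota$ of $\nu_{\lambda_0}$.

Fix $J\le\bar\jmath$. Let $x_j^*\sim\nu_{\lambda_j}$ be independent, and define $\hat L_j^*$ from them in the same way as $\hat L_j$. By induction on $J$, the vector
$$(\lfloor W(x_0)\rfloor,\dots,\lfloor W(x_{J-1})\rfloor,x_J)$$
is within negligible total variation distance of its starred version. The cap $1/\iota$ is reached with negligible probability, because the mean of $W$ under $\nu_\lambda$ is at most $e^2$. So there is a coupling under which, outside a negligible event,
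$$x_J=x_J^*,\qquad|\log\hat L_j-\log\hat L_j^*|\le\iota\quad(j\le J).\tag{10}$$

*Concentration.* Put $S_j=\log\big(\hat L_j^*L(\lambda_0)/L(\lambda_j)\big)$ and $\Delta_i=\lambda_{i+1}-\lambda_i\le\lambda_i/N_0$. The grid has at most $Ca'\Lambda N_0$ points. For $j\le\bar\jmath$ and $1\le|r|\le N_0/2$, Taylor's formula and Lemma 10(i) give
$$\log\mathbb Ee^{rS_j}=\sum_{i<j}\Big[\kappa(\lambda_i+r\Delta_i)-\kappa(\lambda_i)-r\big(\kappa(\lambda_{i+1})-\kappa(\lambda_i)\big)\Big]\le\frac{Ca'r^2\Lambda^2}{N_0}.$$
Take $r=\pm4a'\Lambda$ and $N_0=\lceil Ca'^2\Lambda^3\rceil$, so that the right side is at most $a'\Lambda$. Then
$$\mathbb P(|S_j|>1/2)\le2\iota,\qquad\mathbb E\big[e^{S_j};\,S_j>1/2\big]\le2\iota.\tag{11}$$
Since $L(\lambda_0)=1-O(\iota)$, it follows from (10) and (11) that, outside a negligible event,
$$1/2\le\hat L_j/L(\lambda_j)\le2\qquad\text{for all }j\le\bar\jmath .\tag{12}$$

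*The pilot run.* On the event (12), the stopping statistic is within $3$ of $\mathcal D(\lambda_j/2)$ for $N_0\le j\le\bar\jmath$. So the run does not stop while $\lambda_j\le\lambda_*$. It stops no later than $\bar\jmath$. Indeed, if $\bar\jmath$ is not the end of the grid, then $\mathrm{KL}(2\lambda_{\bar\jmath})>C_4\Lambda$, and so
$$\mathcal D(\lambda_{\bar\jmath}/2)\ge\mathrm{KL}(\lambda_{\bar\jmath}/2)\ge C_4\Lambda/256-1>C_3\Lambda+3 .$$
Some visited $\lambda_j$ lies in the window of Lemma 10(ii), and for this index $\hat L_je^{\lambda_jq}\le16\Lambda\alpha$. Therefore
$$\hat t\ge q,\qquad J\le\bar\jmath,\qquad L(\lambda_J)e^{\lambda_J\hat t}\le32\Lambda\alpha.\tag{13}$$
In particular, $\gamma(W\le\hat t)\ge\alpha$.

*The second run.* Fix a pilot outcome that satisfies (13). Since $\hat L_J^*$ and $x_J^*$ are independent,
$$\mathbb E\Big[\alpha^{-1}\hat L_J^*e^{\lambda_JW(x_J^*)}\mathbf 1_{W(x_J^*)\le t}\,\phi(x_J^*)\Big]=\frac1{\alpha L(\lambda_0)}\int_{W\le t}\phi\,d\gamma .$$
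For $t\le\hat t$, (13) shows that the weight on the left is at most $32\Lambda\,\hat L_J^*/L(\lambda_J)$. So, by (11), clipping it at $64\Lambda$ changes the expectation by a negligible multiple of $\|\phi\|_\infty$. The same is true of removing the factor $L(\lambda_0)$, since $\gamma(W\le\hat t)\le32\Lambda\alpha$ by (13) and Markov's inequality. After clipping, the weight is bounded, and (10) transfers the estimate to the actual run.

Each run makes $\Lambda^{O(1)}$ steps of Algorithm 1, which gives the stated cost. □

### A.4 Rate of convergence of the online method

*Proof of Theorem 3.* In this proof, the constants in $O(\varepsilon_1)$ do not depend on $c_2$ or $C_5$.

*The fitted market.* With probability $1-\beta/2$, we have $\|\hat\mu-\bar\mu\|_\infty\le\varepsilon_1$. We condition on such a $\hat\mu$. Let $\hat\psi_\alpha$ and $\widehat{\mathrm{CV@R}}_\alpha$ be defined from the returns $Z(x)$ with $x\sim\gamma$.

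The quantity $1-\mathrm{CV@R}_\alpha(u)$ is the mean of the wealth $1+\langle Z,u\rangle$ over its lower tail. It lies in $[0,e^2]$. As a function of the wealth, it is monotone, positively homogeneous and $\alpha^{-1}$-Lipschitz in $L^1$. Replacing $\bar\mu$ by $\hat\mu$ multiplies the wealth by a factor in $[e^{-\varepsilon_1},e^{\varepsilon_1}]$. Adding the common factor changes it by $O(s)=O(\alpha\varepsilon_1)$ in $L^1$. Hence
$$\sup_{u\in\Delta_m}\big|\widehat{\mathrm{CV@R}}_\alpha(u)-\mathrm{CV@R}_\alpha(u)\big|=O(\varepsilon_1).\tag{14}$$

*Clipping.* Suppose first that $b=e^{C_5\sigma\sqrt\Lambda}-1$. A return is clipped only if its log-return exceeds $C_5\sigma\sqrt\Lambda$ in absolute value. For $C_5$ large, Gaussian tail bounds give, in both the true and the fitted market,
$$\mathbb P(Z\ne\bar Z)<\alpha,\qquad\mathbb E\|Z-\bar Z\|_\infty\le\alpha\varepsilon_1 .$$

Suppose instead that $b=C_5m/\varepsilon_1$. We have $t_k\le16$, and every weight of $\tilde u_k$ is at least $\varepsilon_1/m$. So no coordinate of $Z(x)$ is clipped on $\{W\le t_k\}$. For the fresh returns, $\mathbb E|Z_i-\bar Z_i|\le\mathbb EZ_i^2/b=O(\varepsilon_1)$.

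In both cases, clipping changes the expectations used below by $O(\varepsilon_1)$. Also in both cases, $|R(u)|\le2b$ and $|\mathrm{CV@R}_\alpha(u)|\le2b$ for all $u$. So capping $M$ does not change the problem, and afterwards $|M|\le2b$. Finally, by these bounds and (9), the minimizer of $\hat\psi_\alpha(u,\cdot)$ lies in $[-b_0,b_0]$ for every $u$.

*An affine minorant.* At iteration $k$, let $W$ be the fitted wealth of $\tilde u_k$, and define
$$\varphi_k(u,\theta)=\theta-\frac1\alpha\int_{W\le t_k}\big(\langle Z(x),\tilde u\rangle+\theta\big)\,\gamma(dx).$$
If the pilot run succeeds in the sense of Theorem 2, then
$$\varphi_k(u,\theta)\le\hat\psi_\alpha(\tilde u,\theta)\ \text{ for all }(u,\theta),\qquad\varphi_k(u_k,\theta_k)\ge\widehat{\mathrm{CV@R}}_\alpha(\tilde u_k).\tag{15}$$
The first inequality holds for any domain of integration. For the second, there are two cases. If $t_k=1-\theta_k$, then $\varphi_k(u_k,\theta_k)=\hat\psi_\alpha(\tilde u_k,\theta_k)$. Otherwise $t_k=\hat t$ and $\theta_k<1-\hat t$. Since $\gamma(W\le\hat t)\ge\alpha$, the function $\varphi_k(u_k,\cdot)$ is then nonincreasing, and
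$$\varphi_k(u_k,\theta_k)\ge\varphi_k(u_k,1-\hat t)=\hat\psi_\alpha(\tilde u_k,1-\hat t).$$

The total number of calls to Algorithm 2 is at most $e^{C\Lambda}$, and $b/\varepsilon_1\le e^{C\Lambda}$. Take $a$ large in Theorem 2. Then all pilot runs succeed with probability $1-\beta/4$. Given the past and a successful pilot run, the conditional means of $F_k^1$ and $F_k^2$ are
$$\rho-R(\tilde u)+O(\varepsilon_1)\qquad\text{and}\qquad\varphi_k(u,\theta)-M+O(\varepsilon_1),\tag{16}$$
uniformly in $(u,\theta)$.

*One test.* Let $u^\star$ be an optimal portfolio, and let $\theta^\star$ minimize $\hat\psi_\alpha(\tilde u^\star,\cdot)$. By linearity and convexity,
$$R(\tilde u^\star)\ge R^\star-O(\varepsilon_1),\qquad\mathrm{CV@R}_\alpha(\tilde u^\star)\le M+O(\varepsilon_1).$$
Since $Y\le64\Lambda$, we always have
$$|F_k^1|+|F_k^2|+\|\nabla_uF_k\|_\infty+b_0|\partial_\theta F_k|\le C\Lambda b .$$
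By Section 2.4 and the choice of $k_{\max}$, the average regrets in $u$, $\theta$ and $p$ are each at most $\varepsilon_1$.

Now apply the Azuma–Hoeffding inequality to the three sequences $F_k(u^\star,\theta^\star,p_k)$, $F_k^1(u_k)$ and $F_k^2(u_k,\theta_k)$. With probability $1-\beta/4$, in each of the $O(\Lambda)$ tests, their averages are within $\varepsilon_1$ of the averages of their conditional means.

Let $\hat V$ be the average of $F_k(u_k,\theta_k,p_k)$, and let $\bar u$ be the portfolio of the test. For an upper bound on $\hat V$, compare with $(u^\star,\theta^\star)$ and use the first part of (15). For a lower bound, compare with $p=0$ and $p=1$, and use the second part of (15) and the convexity of CV@R. With (14) and (16), this gives a universal constant $C_6$ such that
$$\max\{\rho-R(\bar u),\ \mathrm{CV@R}_\alpha(\bar u)-M\}-C_6\varepsilon_1\ \le\ \hat V\ \le\ \max\{\rho-R^\star,0\}+C_6\varepsilon_1 .$$

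*Conclusion.* Every tested $\rho\le R^\star$ is accepted. Every accepted test has
$$R(\bar u)\ge\rho-2C_6\varepsilon_1,\qquad\mathrm{CV@R}_\alpha(\bar u)\le M+2C_6\varepsilon_1 .$$
The bisection therefore ends with an accepted target $\rho\ge R^\star-\varepsilon_1$. Choosing $c_2=1/(2C_6+1)$ gives the two guarantees.

There are $O(\Lambda)$ tests of $k_{\max}$ iterations, and each iteration reads $\Lambda^{O(1)}$ observations. Since $e^{C_5\sigma\sqrt\Lambda}-1\le C_5\sigma\sqrt\Lambda\,e^{C_5\sigma\sqrt\Lambda}$, the bound on $N$ follows. The bounds on time and memory follow from Theorem 2, because each mirror step costs $O(m)$ and no observation is kept after the iteration that reads it. □
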